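# Universal Denoising of Continuous-Amplitude Signals in Noise of Unknown Law and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sivaramakrishnan and Weissman showed that a bounded individual sequence, observed through a known memoryless channel, can be denoised asymptotically as well as by the best sliding window scheme. We obtain the same performance without knowing the channel. For regular families of memoryless channels we give a necessary and sufficient condition for this to be possible, with windows of any length $o(\log n)$. We prove that the condition holds for a nonparametric class of additive noises. Subject to centering and a weak moment condition, the class contains every bell-shaped density, so one denoiser serves Gaussian, Cauchy, Student, logistic, Laplace and gamma noise and their independent sums. A second denoiser attains the sliding window denoisability even when such noise has passed through an unknown linear filter. For white Gaussian noise of unknown variance, we show that the minimax regret has order $(\log\log n/\log n)^2$ under squared loss and $(\log\log n/\log n)^{1/2}$ under absolute loss.

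## I. Introduction

A signal $x_1,\dots,x_n$ with amplitudes in a bounded interval is observed in noise and is to be reconstructed under a per-symbol loss. Nothing else is assumed about the signal. A denoiser is called universal if it does asymptotically as well as a genie who knows both the signal and the channel and selects the best sliding window rule for them.

Universal denoisers were constructed for finite alphabets in [2], for finite input and general output alphabets in [3], and for continuous amplitudes by Sivaramakrishnan and Weissman [1]. The main theorem of [1] (Theorem 7 there) concerns a known, invertible, sufficiently smooth memoryless channel. It states that the difference between the losses of the denoiser and the genie tends to zero almost surely, for slowly growing windows. Known finite-alphabet channels with memory are treated in [4]. For Gaussian noise of known variance and symbol-by-symbol rules, precise regret bounds are available in the compound decision and empirical Bayes literature [5], [6].

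Much less is known when the channel is unknown. For finite alphabets the genie's loss is then generally unattainable, and Gemelos, Sigurjónsson and Weissman [7] replace it by a minimax criterion. The closest work to ours is that of Frey, Manton and Zhu [8], on i.i.d. signals. For countable families of source–channel pairs, they attain the Bayes envelope when the output law determines the joint law of input and output, and they show that this condition cannot be dropped. For smooth finite-dimensional families they obtain vanishing regret under logarithmic loss. Our condition C3 is their condition, imposed on all input laws.

Related identifiability questions arise in deconvolution. An unknown Gaussian variance can be estimated under restrictions on the signal [9], and Kotekal [10] found the optimal rate for bounded signals. Meister [11] needs the characteristic function of the noise only near the origin. Delaigle and Hall [12] allow unknown symmetric noise by restricting the signal law. Gassiat, Le Corff and Lehéricy [13] use Hadamard factorization to allow arbitrary noise with independent components, provided the components of the signal are suitably dependent. Restrictions of the last two kinds are unavailable when every individual sequence must be served.

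We show that for a large class of additive noises the amplitude constraint alone suffices. The characteristic function of a bounded variable is determined, up to translation, by its complex zeros, and none of these lies on the imaginary axis. Many common noise laws have characteristic functions that continue analytically off that axis without zeros. The zeros therefore separate signal from noise. This removes from [1] the knowledge of the noise law and, for linearly filtered noise, the assumption of memorylessness. No result of [1] is used in our proofs.

Section II sets up the problem and Section III constructs the denoiser. Section IV gives its guarantees for unknown memoryless channels. Section V treats unknown memory, Section VI stationary sources, and Section VII the Gaussian minimax rates. Section VIII lists open questions. The longer proofs are in the appendices.

## II. Problem Setting and Notations

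After rescaling, the clean sequence $\mathbf x$ has components in $[0,1]$. The loss $\Lambda$ is measurable on $[0,1]^2$ and satisfies the following conditions, as in [1].

- **L1.** $0\le\Lambda\le1$.
- **L2.** $|\Lambda(x,\hat x)-\Lambda(x',\hat x)|\le\lambda|x-x'|$ for some finite $\lambda$.

A denoiser maps $Y^n$ to $\hat X^n\in[0,1]^n$ and incurs the loss $L_n=\frac1n\sum_i\Lambda(x_i,\hat X_i)$. A *rule of radius $k$* is a measurable map $g:\mathbb R^{2k+1}\to[0,1]$. The benchmarks are
$$
D_k(x^n)=\inf_g\frac1{n-2k}\sum_{i=k+1}^{n-k}E\Lambda\big(x_i,g(Y_{i-k}^{i+k})\big),\qquad
D(\mathbf x)=\lim_{k\to\infty}\limsup_{n\to\infty}D_k(x^n).
$$
They are always computed under the true channel.

A memoryless channel is a family of densities $W=(f_x)_{x\in[0,1]}$ on $\mathbb R$. Put $\|W-W'\|=\sup_x\|f_x-f'_x\|_1$. For an input law $F$, write $F\otimes W$ for the joint law of input and output and $FW$ for the output density.

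The denoiser knows only that $W$ belongs to a family $\mathcal W$. We call $\mathcal W$ *regular* if it is the union of compact sets $\mathcal W_1\subset\mathcal W_2\subset\cdots$ for which there are constants $K_j\ge j$ with the following properties.

- **C1.** Every channel in $\mathcal W_j$ satisfies $\|f_x-f_{x'}\|_1\le K_j|x-x'|^{1/K_j}$.
- **C2.** For $0<\epsilon\le1$, the set $\mathcal W_j$ contains an $\epsilon$-net of size at most $\exp(K_j\epsilon^{-K_j})$.

The index $j$ of the true channel is unknown. The identifiability condition is:

- **C3.** If $W,W'\in\mathcal W$ and $FW=F'W'$, then $F\otimes W=F'\otimes W'$.

A single channel obeying the assumptions of [1] forms a regular family satisfying C3. This uses only the Lipschitz condition C6 and the invertibility condition C4 of that paper.

We write $\kappa(F,F')$ for the Wasserstein-1 distance and $\hat\mu(t)=\int e^{\mathrm ity}\mu(dy)$. Positive constants $c,C$ may change from line to line.

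## III. Construction of the Universal Denoiser and Preliminaries

Fix a regular family and a sequence $k=k_n=o(\log n)$, and put $d=2k+1$. A *model* $M=(F,W)$ consists of a law $F$ on $[0,1]^d$ and a memoryless channel. Let $p_M$ be the density of its output $Y_{-k}^k$, and let
$$\mathcal R_M(g)=E_M\Lambda\big(X_0,g(Y_{-k}^k)\big).$$
Let $g_M$ minimize $\mathcal R_M$, or come within $1/n$ of the infimum if there is no minimizer.

The true model $M_0$ consists of the empirical law of the windows $x_{i-k}^{i+k}$ and the true channel. Thus $D_k(x^n)=\inf_g\mathcal R_{M_0}(g)$.

### A. Density estimation

We use a penalized form of the minimum distance method of Yatracos [14]. For each $j$ with $K_j\le\log n$, the *candidates of level $j$* are the models in which

- $W$ belongs to a fixed $n^{-1/(2K_j)}$-net of $\mathcal W_j$ supplied by C2, and
- $F$ is the empirical law of $\lceil\sqrt n\rceil$ points of $\{0,1/n,\dots,1\}^d$.

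Let $\mathcal A$ consist of the sets $\{p_M>p_{M'}\}$, where $M,M'$ range over all candidates. Let $Q_n$ be the empirical law of the noisy windows. Choose a candidate $\hat M$ that minimizes
$$
\Delta(M)+n^{-1/\mathrm{level}(M)},\qquad\text{where }\ \Delta(M)=\max_{A\in\mathcal A}\Big|\int_Ap_M-Q_n(A)\Big|.
$$
The denoiser is
$$
\hat X_i=g_{\hat M}(Y_{i-k}^{i+k}),\qquad k<i\le n-k. \tag{1}
$$
At the remaining positions, and when there are no candidates, it outputs $0$.

**Lemma 1.** For each $j$ there are $J\ge j$, $c>0$ and $n_0$ with the following property. For all $n\ge n_0$, $W\in\mathcal W_j$ and $x^n$, with probability at least $1-e^{-\sqrt n}$, the channel of $\hat M$ lies in $\mathcal W_J$ and
$$\|p_{\hat M}-p_{M_0}\|_1\le n^{-c},\qquad |L_n-\mathcal R_{M_0}(g_{\hat M})|\le n^{-c}.$$

The proof is in Appendix A.

### B. Channel inversion

Put $\rho(M,M')=\sup_g|\mathcal R_M(g)-\mathcal R_{M'}(g)|$. Using single-letter models ($k=0$), define
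$$
\omega_j(\tau)=\sup\big\{\rho\big((F,W),(F',W')\big):\ W,W'\in\mathcal W_j,\ \|FW-F'W'\|_1\le\tau\big\}.
$$

**Lemma 2.** (a) If $W$ satisfies $\|f_x-f_{x'}\|_1\le K|x-x'|^\alpha$ with $0<\alpha\le1$, then for single-letter models
$$\rho\big((F,W),(F',W')\big)\le(\lambda+K)\,\kappa(F,F')^\alpha+\|W-W'\|.$$

(b) Under C3, $\omega_j(\tau)\to0$ as $\tau\downarrow0$.

(c) For every $k$, if $M,M'$ have channels in $\mathcal W_j$ and $\|p_M-p_{M'}\|_1\le\tau\le1$, then
$$\rho(M,M')\le\omega_j(\sqrt\tau)+3\sqrt\tau .$$

The proof is in Appendix B. The bound in (c) does not depend on $k$. As in [2], conditioning on the noisy context leaves only the central use of the channel to be inverted.

## IV. Performance Guarantees for Unknown Memoryless Channels

### A. General families

**Theorem 1.** Let $\mathcal W$ be regular and let $k_n=o(\log n)$.

(a) Suppose C3 holds. For each $j$ there are $J$, $c>0$ and $n_0$ such that the denoiser (1) satisfies
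$$
\Pr\Big(|L_n-D_{k_n}(x^n)|>2\omega_J(n^{-c})+n^{-c}\Big)\le e^{-\sqrt n} \tag{2}
$$
for all $n\ge n_0$, $W\in\mathcal W_j$ and $x^n$. Consequently, for every $W\in\mathcal W$ and every $\mathbf x$,
$$L_n-D_{k_n}(x^n)\to0\quad\text{a.s.}$$

(b) Suppose C3 fails. Then there is a Lipschitz loss for which no sequence of denoisers achieves even $\limsup_n(L_n-D_0(x^n))\le0$ a.s. for all $W\in\mathcal W$ and all $\mathbf x$.

The case of a single channel contains Theorem 7 of [1]. That theorem requires $nh_n^{k_n}$ to be large for a bandwidth $h_n\to0$, which forces $k_n=o(\log n)$.

*Proof.* (a) By the choice of $g_{\hat M}$,
$$0\le\mathcal R_{M_0}(g_{\hat M})-D_k(x^n)\le2\rho(M_0,\hat M)+1/n.$$
Lemmas 1 and 2(c) give (2), after decreasing $c$. Lemma 2(b) and the Borel–Cantelli lemma give the limit.

(b) Take $FW=F'W'$ with $F\otimes W\ne F'\otimes W'$. There is a Lipschitz $u:[0,1]\to[0,1]$ whose posterior means $m(y)$ and $m'(y)$ in the two models differ with positive probability. Set $\Lambda(x,\hat x)=(u(x)-\hat x)^2$, and draw the inputs i.i.d. from $F$ or $F'$ respectively.

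The law of $Y^n$ is the same in both cases. The two excesses of $EL_n$ over the respective Bayes risks therefore sum to
$$\frac1n\sum_iE\big[(\hat X_i-m(Y_i))^2+(\hat X_i-m'(Y_i))^2\big]\ge\tfrac12E\big(m(Y_1)-m'(Y_1)\big)^2>0.$$
In each case $ED_0(X^n)$ is at most the Bayes risk. By Fubini's theorem and Fatou's lemma, the stated guarantee would make both excesses tend to zero. ∎

### B. Additive noise of unknown law

Let $\mathbb H=\{z\in\mathbb C:\operatorname{Re}z>0\}$.

**Definition 1.** A law $\mu$ on $\mathbb R$ belongs to $\mathcal B$ if $\hat\mu(t)=e^{-\psi(t)}$ for $t>0$, where $\psi$ is holomorphic on $\mathbb H$, satisfies $\operatorname{Re}(\psi(z)/z)\ge0$ there, and has $\psi(t)\to0$ as $t\downarrow0$. It belongs to $\mathcal B_j$ if, in addition, $N\sim\mu$ satisfies
$$
E|N|^{1/j}\le j,\qquad |E\sin tN|\le j\,t^{1+1/j}\quad(0<t\le1). \tag{3}
$$

The second condition in (3) centers the noise. Some centering is necessary, since a constant can be moved from the noise to the signal. A symmetric law satisfies (3) for large $j$ if it has a finite moment of some positive order. So does a mean-zero law with a finite moment of order $\beta\in(1,2]$, because $|\sin u-u|\le2|u|^\beta$.

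The exponents in Definition 1 are known as Rogers functions [15]. A smooth density vanishing at $\pm\infty$ is *bell-shaped* if, for every $r$, its $r$th derivative changes sign exactly $r$ times. Kwaśnicki and Simon [16, Theorem 1.3 and Corollaries 1.5 and 2.1] show that all bell-shaped densities belong to $\mathcal B$, as do all extended generalized gamma convolutions. We use these facts only to supply examples.

Let $\mathcal W_j^{\rm add}$ consist of the channels $Y=x+N$ in which the law of $N$ lies in $\mathcal B_j$ and has a density $f$ with
$$\|f(\cdot-s)-f\|_1\le j|s|^{1/j}\qquad(|s|\le1).$$
Every bounded unimodal density meets this last condition for large $j$. The union $\mathcal W^{\rm add}$ includes centered Gaussian, Laplace, logistic, Student, symmetric stable, gamma and log-gamma noise, with all values of their parameters. It is closed under independent sums of noises.

**Lemma 3.** (a) The class $\mathcal B$ is closed under convolution, multiplication of the variable by a real constant, and weak limits. On each tight subset of $\mathcal B$ there is a uniform bound $|\psi(z)|\le C|z|^3$ for $\operatorname{Re}z\ge1/2$.

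(b) Let $F_1,F_2$ have compact support, let $\mu_1,\mu_2\in\mathcal B$, and suppose $F_1*\mu_1=F_2*\mu_2$. If $\theta$ is the mean of $F_1$ minus that of $F_2$, then $F_1=F_2*\delta_\theta$ and $\mu_2=\mu_1*\delta_\theta$. If $\mu_1,\mu_2\in\mathcal B_j$, then $\theta=0$.

The next lemma is a quantitative form of (b).

**Lemma 4.** For each $j$ there are $C,c>0$ with the following property. If $F_1,F_2$ are laws on $[0,1]$, $W_1,W_2\in\mathcal W_j^{\rm add}$, and $\|F_1W_1-F_2W_2\|_1\le\tau\le1/2$, then
$$\kappa(F_1,F_2)+\|W_1-W_2\|\le C\big(\log(1/\tau)\big)^{-c}.$$

These lemmas are proved in Appendices C and D.

**Theorem 2.** The family $\mathcal W^{\rm add}$ is regular and satisfies C3. Hence, for $k_n=o(\log n)$, one denoiser achieves $L_n-D_{k_n}(x^n)\to0$ a.s. for every sequence and every noise law in this family. For each $j$ there is $c>0$ such that, for all large $n$,
$$\sup_{W\in\mathcal W_j^{\rm add}}\ \sup_{x^n}\ \Pr\big(|L_n-D_{k_n}(x^n)|>(\log n)^{-c}\big)\le e^{-\sqrt n}.$$

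*Proof.* Here $\|W-W'\|=\|f-f'\|_1$, and C1 holds by definition. Averaging $f$ over consecutive cells of width $h\le1$ changes it by at most $2jh^{1/j}$ in $L^1$. Discarding the cells outside $[-T,T]$ changes it by at most $jT^{-1/j}$. So the densities lie within $\epsilon$ of the unit ball of a subspace of $L^1$ whose dimension is polynomial in $1/\epsilon$. The volume bound for covering that ball gives C2.

The set of densities is closed in $L^1$ by Lemma 3(a) and Fatou's lemma, so it is compact. Lemma 3(b) gives C3. Finally, Lemmas 4 and 2(a) give $\omega_J(\tau)\le C(\log(1/\tau))^{-c}$, and (2) applies. ∎

Some restriction of this kind on the noise is unavoidable. Condition C3 fails for any class containing both $\mu$ and its convolution with the uniform law on $[-\frac12,\frac12]$. In particular it fails for the class of all symmetric log-concave densities.

## V. Extension to Noise with Unknown Memory

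Now let
$$Y_i=x_i+N_i,\qquad N_i=\sum_{l\in\mathbb Z}b_l\,\xi_{i-l}.$$
We assume that the following hold for some $\beta\in(0,2]$ and $\gamma>0$.

- **N1.** The $\xi_i$ are i.i.d., their law belongs to $\mathcal B$ and has a density, and $E|\xi_0|^\beta<\infty$. They are symmetric if $\beta\le1$ and have mean zero if $\beta>1$.
- **N2.** The real filter $(b_l)$ is nonzero, and $\sum_{|l|>m}|b_l|^\beta=O(m^{-\gamma})$.

The denoiser is given neither the filter, nor the law of $\xi_0$, nor $\beta$ or $\gamma$. The conditions cover stationary ARMA noise driven by any of the laws named in Section IV-B. They also cover Gaussian fractional ARIMA noise with long-range dependence.

**Theorem 3.** Let $\Lambda$ be Lipschitz in both arguments. There is a sequence of denoisers, depending only on $\Lambda$, such that for every noise satisfying N1–N2, every $\mathbf x$ and every $k$,
$$
\limsup_{n\to\infty}\big(L_n-D_k(x^n)\big)\le0\quad\text{a.s.} \tag{4}
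$$
In particular, $\limsup_nL_n\le D(\mathbf x)$ a.s.

The construction and proof are in Appendix E. The idea is that every finite linear combination of the outputs is a bounded variable plus a variable with law in $\mathcal B$. Lemma 3 separates the two, and doing so for all linear combinations identifies the whole noise process.

## VI. Universality in the Stochastic Setting

Let the input be a two-sided stationary process $\mathbf X$, independent of the noise in the setting of Section V. Define the denoisability
$$\mathbb D=\inf_k\inf_gE\Lambda\big(X_0,g(Y_{-k}^k)\big).$$
Each output of an $n$-block denoiser is a rule of radius $n$ applied at its position. By stationarity, every denoiser therefore has $EL_n\ge\mathbb D$, even one that knows the source and the channel.

**Theorem 4.** Consider the denoiser of Theorem 1(a) with $k_n\to\infty$, or that of Theorem 3. For every channel covered by the respective theorem and every stationary $\mathbf X$, we have $EL_n\to\mathbb D$. If $\mathbf X$ is ergodic, then $\limsup_nL_n=\mathbb D$ a.s.

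*Proof.* Both denoisers satisfy (4), since $D_{k_n}\le D_k+O(k_n/n)$ when $k_n\ge k$. Fix a rule $g$, and let $A_n$ be its average loss conditionally on $\mathbf X$. By (4) and Fubini's theorem, $\limsup(L_n-A_n)\le0$ a.s. Since $EA_n=E\Lambda(X_0,g(Y_{-k}^k))$, Fatou's lemma and minimization over $g$ give $\limsup EL_n\le\mathbb D$.

In the ergodic case $A_n$ converges a.s. to its mean, so $\limsup L_n\le\mathbb D$ a.s. Equality follows from $E\limsup L_n\ge\lim EL_n=\mathbb D$. ∎

## VII. Minimax Rates for Gaussian Noise of Unknown Variance

Logarithmic rates already occur when a single parameter of the channel is unknown. Fix $0<v_0<v_1<\infty$, and let the noise be i.i.d. $\mathcal N(0,v)$. Put
$$
\mathrm{Reg}_n=\inf_{\hat X^n}\ \sup_{v\in[v_0,v_1]}\ \sup_{x^n}\ \big(EL_n-D_{k_n}(x^n)\big),\qquad \varepsilon_n=\frac{\log\log n}{\log n}.
$$

**Theorem 5.** For every sequence $0\le k_n=o(\log n)$,
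$$
\mathrm{Reg}_n\asymp\varepsilon_n^2\ \text{ if }\Lambda=(x-\hat x)^2,\qquad
\mathrm{Reg}_n\asymp\varepsilon_n^{1/2}\ \text{ if }\Lambda=|x-\hat x|.
$$
The denoiser (1), built for this Gaussian family, attains both rates. It attains $O(\varepsilon_n^{1/2})$ for every loss satisfying L1–L2.

The proof is in Appendix F. The quantity $\varepsilon_n$ is Kotekal's rate for estimating $v$ [10], and the proof uses moment matching as in [10], [17]. For comparison, when $v$ is known and $k=0$, the regret under squared loss decays polynomially in $n$ [5]. Since the Gaussian family lies in some $\mathcal W_j^{\rm add}$, no denoiser can improve the rate in Theorem 2 beyond a power of $\log n$ for these two losses.

## VIII. Conclusion and Future Directions

For bounded signals, the performance of a genie who knows the channel can be attained over a nonparametric class of noise laws and filters that the denoiser does not know. Three questions remain open. Our denoisers use exhaustive search, and we make no claim of computational efficiency. We have not determined the best exponent in Theorem 2. Theorem 3 rests on compactness and gives no rate of convergence.

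## Appendix A: Proof of Lemma 1

Write $K=K_j$ and $m=\lceil\sqrt n\rceil$. All bounds below are uniform over $W\in\mathcal W_j$ and $x^n$, and $n$ is large.

*Approximation.* We use the sampling argument from channel resolvability [18]. Consider the probability density
$$q=\sum_{r\ge1}4^{-r}\sum_{l=1}^{2^r}f_{l2^{-r}}.$$
For each $x$ and $r$ there is $x'$ within $2^{-r}$ of $x$ with $f_{x'}\le4^rq$. On the set $\{f_x>2\cdot4^rq\}$ we have $f_x\le2(f_x-f_{x'})$, so by C1 this set has $f_x$-probability at most $2K2^{-r/K}$. Summing over $r$, with $\alpha=1/(4K)$, gives
$$\sup_x\int f_x\,(f_x/q)^\alpha\le B$$
for a finite $B$ depending only on $K$.

For $u\in[0,1]^d$ let $f_u=\bigotimes_lf_{u_l}$, and let $\tilde f_u=f_u\mathbf 1\{f_u\le\sqrt m\,q^{\otimes d}\}$. Markov's inequality gives $\|f_u-\tilde f_u\|_1\le B^dm^{-\alpha/2}$. Draw $U_1,\dots,U_m$ independently from the input law of $M_0$. Bounding the variance pointwise and then using Cauchy–Schwarz,
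$$
E\Big\|\frac1m\sum_l\tilde f_{U_l}-E\tilde f_{U_1}\Big\|_1\le\int\big(m^{-1/2}q^{\otimes d}p_{M_0}\big)^{1/2}\le m^{-1/4}.
$$
So some realization of $\frac1m\sum_lf_{U_l}$ is within $m^{-1/4}+2B^dm^{-\alpha/2}$ of $p_{M_0}$.

Rounding its points to the grid costs at most $dKn^{-1/K}$. Replacing $W$ by a point of the net costs at most $dn^{-1/(2K)}$. Since $B^d=n^{o(1)}$, there is a candidate $M_*$ of level $j$ with $\|p_{M_*}-p_{M_0}\|_1\le n^{-c_1}$, where $c_1>0$ depends only on $K$.

*Concentration.* There are at most $\exp(n^{0.6})$ candidates. Windows whose centers are congruent modulo $d$ are independent, and each residue class contains at least $n/(2d)$ of them. Apply Hoeffding's inequality in each class. The average of a fixed $[0,1]$-valued function of $(x_i,Y_{i-k}^{i+k})$ then deviates from its mean by more than $n^{-1/8}$ with probability at most $2d\exp(-n^{3/4}/d)$.

Take a union bound over the indicators of the sets in $\mathcal A$ and the losses of the rules $g_M$. With probability at least $1-e^{-\sqrt n}$, all these deviations are at most $n^{-1/8}$. On this event,
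$$|L_n-\mathcal R_{M_0}(g_{\hat M})|\le n^{-1/8}+2k/n.$$

*Selection.* On the same event, comparison with $M_*$ gives
$$\Delta(\hat M)+n^{-1/\mathrm{level}(\hat M)}\le\Delta(M_*)+n^{-1/j}\le n^{-c_1}+n^{-1/8}+n^{-1/j}\le n^{-c_2}.$$
Hence $\mathrm{level}(\hat M)\le1/c_2$, which supplies $J$. Since $\{p_{\hat M}>p_{M_*}\}\in\mathcal A$,
$$\|p_{\hat M}-p_{M_*}\|_1\le2\Delta(\hat M)+2\Delta(M_*)\le4n^{-c_2}.$$
The triangle inequality completes the proof. ∎

## Appendix B: Proof of Lemma 2

(a) For every $g$, the function $x\mapsto\int\Lambda(x,g(y))f_x(y)\,dy$ is $\alpha$-Hölder with constant $\lambda+K$. Couple $F$ and $F'$ optimally and apply Jensen's inequality. Replacing $W$ by $W'$ then costs at most $\|W-W'\|$.

(b) The single-letter models with channel in $\mathcal W_j$ form a compact space. By (a), $\rho$ is continuous on pairs of such models. The same argument shows that $\|FW-F'W'\|_1$ is continuous. By C3 the first function vanishes wherever the second does, and compactness gives the claim.

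(c) The case $k=0$ is immediate. Otherwise let $s,s'$ be the densities of the context $V=(Y_l)_{l\ne0}$ in the two models, so that $\|s-s'\|_1\le\tau$. By memorylessness, the conditional laws of $(X_0,Y_0)$ given $V=v$ have the forms $F_v\otimes W$ and $F'_v\otimes W'$. Define $F_v$ or $F'_v$ arbitrarily where the corresponding context density vanishes. Then
$$\int s(v)\,\|F_vW-F'_vW'\|_1\,dv\le\|p_M-p_{M'}\|_1+\|s-s'\|_1\le2\tau.$$
Outside a set of $s$-probability $2\sqrt\tau$, the conditional output densities are therefore within $\sqrt\tau$. For such $v$, the conditional risks of any rule differ by at most $\omega_j(\sqrt\tau)$. Integrate against $s$, and note that replacing $s$ by $s'$ costs at most $\tau$. ∎

## Appendix C: Proof of Lemma 3

(a) These are standard properties of Rogers functions [15], and we include the argument. Convolution adds exponents. Scaling by $a>0$ gives $\psi(az)$, scaling by $0$ gives $\psi=0$, and reflection gives $\overline{\psi(\bar z)}$.

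For a tight family, choose $t_0>0$ such that $|1-\hat\mu|\le1/2$ on $[0,t_0]$ for all its members. On $(0,t_0]$ the function $-\psi$ is then the principal logarithm of $\hat\mu$, so $|\psi(t_0)|\le1$. Carathéodory's inequality for a holomorphic $h$ with nonnegative real part on $\mathbb H$ gives
$$|h(z)|\le|h(t_0)|\,\frac{|z+t_0|^2}{t_0\operatorname{Re}z}.$$
Applied to $h(z)=\psi(z)/z$, this yields the growth bound.

It also shows that the exponents of a weakly convergent sequence form a normal family. Any subsequential limit is an exponent for the limit law. It vanishes at $0+$, because on $(0,t_0]$ it is minus the principal logarithm of the limiting characteristic function.

(b) The functions $\phi_l=\hat F_l$ are entire and of exponential type. By Hadamard's theorem,
$$
\phi_l(z)=e^{\mathrm im_lz}\prod_{\zeta:\,\phi_l(\zeta)=0}(1-z/\zeta)\,e^{z/\zeta}, \tag{5}
$$
where $m_l$ is the mean of $F_l$ and zeros are counted with multiplicity.

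The identity $\phi_1e^{-\psi_1}=\phi_2e^{-\psi_2}$ extends from $(0,\infty)$ to $\mathbb H$. So $\phi_1$ and $\phi_2$ have the same zeros in $\mathbb H$. They are positive on the imaginary axis and satisfy $\phi_l(-\bar z)=\overline{\phi_l(z)}$, so they have the same zeros everywhere.

Now (5) gives $\phi_1(z)=e^{\mathrm i\theta z}\phi_2(z)$. Since the zeros are isolated, $\hat\mu_2(t)=e^{\mathrm i\theta t}\hat\mu_1(t)$ for all real $t$. Under (3), the imaginary parts of both $\hat\mu_l(t)$ are $o(t)$, which forces $\theta=0$. ∎

## Appendix D: Proof of Lemma 4

Let $\mu_l$ be the noise law of $W_l$, and keep the notation $\phi_l,\psi_l,\theta$ of Appendix C. Write $\tau=e^{-R^6}$. Constants depend only on $j$, and we may assume that $R$ is large.

*Step 1: analytic continuation.* The function $G=\phi_1e^{-\psi_1}-\phi_2e^{-\psi_2}$ satisfies $|G|\le\tau$ on $(0,\infty)$. Put $w=z-1/2$, and consider the quarter disc $|w|<4R$, $0<\arg w<\pi/2$. There $\log|G(z)|\le CR^3$, by Lemma 3(a) and the bound $|\phi_l(z)|\le e^{|z|}$.

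The bounded harmonic function
$$u(w)=1-\frac2\pi\arg w-\frac{\operatorname{Re}w}{4R}$$
is at most $1$ on the real side of the quarter disc, and at most $0$ on the imaginary side and on the arc. The maximum principle gives $\log|G(z)|+R^6u(w)\le CR^3$ throughout the quarter disc.

Let $\Omega=\{z:\operatorname{Re}z\ge1,\ |z|\le2R\}$. On the upper half of $\Omega$,
$$u(w)\ge\Big(\frac2\pi-\frac12\Big)\cos(\arg w)\ge\frac1{32R}.$$
The lower half is treated in the same way. Hence
$$
|G|\le e^{-R^4}\quad\text{on }\Omega. \tag{6}
$$

*Step 2: pairing the zeros.* Since $F_l$ is supported on $[0,1]$, we have $\operatorname{Re}\phi_l(z)>0$ for $|\operatorname{Re}z|<\pi/2$. By Jensen's formula, $\phi_l$ has at most $er$ zeros in $|z|\le r$. In particular $\sum_{|\zeta|>r}|\zeta|^{-2}\le C/r$.

Let $U$ be the union of the open discs of radius $R^{-8}$ about the zeros of $\phi_1\phi_2$. Suppose $|z|\le2R$ and $z\notin U$. In (5), each of the $O(R)$ factors with $|\zeta|\le4R$ has modulus at least $R^{-9}e^{-2R}/4$. The remaining factors have a product of modulus at least $e^{-CR}$, because $|\log((1-a)e^a)|\le|a|^2$ for $|a|\le1/2$. Thus
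$$
|\phi_l(z)|\ge e^{-CR^2}\qquad(|z|\le2R,\ z\notin U). \tag{7}
$$

Only $O(R)$ of the discs have centers in $|z|\le3R$. So each component of $U$ that meets $|z|\le R$ has diameter $O(R^{-7})$, and its closure lies in $\Omega$ or in the mirror image of $\Omega$. On the boundary of such a component in $\Omega$, (6) and (7) give
$$|G|<e^{-CR^3}\le|\phi_1e^{-\psi_1}|.$$
By Rouché's theorem, the component contains equally many zeros of $\phi_1$ and of $\phi_2$. By symmetry, the same holds in the mirror image.

Pair the zeros within these components. There are $O(R)$ pairs, the members of each pair are within $O(R^{-7})$ of each other, and every unpaired zero has modulus greater than $R$.

*Step 3: comparison on the real line.* Let $\mathcal E$ be the set of real $t$ with $|t|\le R^{1/4}$ that lie within $R^{-3}$ of a zero. It has measure $O(R^{-2})$ and does not meet $[-1,1]$.

Take $|t|\le R^{1/4}$ with $t\notin\mathcal E$, and form the quotient of the two products (5). Each pair of zeros contributes a factor $1+O(R^{-4})$. The unpaired zeros together contribute $\exp(O(t^2/R))$. Hence
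$$\phi_1(t)/\phi_2(t)=e^{\mathrm i\theta t}\big(1+O(R^{-1/2})\big).$$
Dividing $|\phi_1\hat\mu_1-\phi_2\hat\mu_2|\le\tau$ by $|\phi_2|$ and using (7), we also get
$$\hat\mu_2(t)=e^{\mathrm i\theta t}\hat\mu_1(t)+O(R^{-1/2}).$$

Take imaginary parts at $t=R^{-1/4}$. Here $\operatorname{Re}\hat\mu_1(t)\ge1/2$ by tightness, and $|\theta|\le1$. So (3) yields $|\theta|\le CR^{-1/(4j)}$. With $S=R^{1/(8j)}$, it follows that
$$|\phi_1(t)-\phi_2(t)|+|\hat\mu_1(t)-\hat\mu_2(t)|\le C/S\qquad(|t|\le S,\ t\notin\mathcal E).$$

*Step 4: smoothing.* Let $\eta$ be the centered Gaussian density with standard deviation $\sigma=S^{-1/2}$. By Fourier inversion, both $(F_1-F_2)*\eta$ and $(\mu_1-\mu_2)*\eta$ are uniformly bounded by
$$\frac C{S\sigma}+CR^{-2}+C\int_{|t|>S}e^{-\sigma^2t^2/2}\,dt\le CS^{-1/2}.$$
Integrate this bound over $|y|\le S^{1/4}$, and use the moment bound in (3) and the support of the $F_l$ outside that interval. Both $L^1$ norms are then at most $CS^{-1/(4j)}$.

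Removing the smoothing changes each noise density by at most $C\sigma^{1/j}$ in $L^1$. A 1-Lipschitz function on $[0,1]$ vanishing at $0$ extends to a 1-Lipschitz function on $\mathbb R$ bounded by $1$, so
$$\kappa(F_1,F_2)\le2\sigma+\|(F_1-F_2)*\eta\|_1.$$
Both distances in the lemma are therefore $O(S^{-1/(4j)})$, where $S=(\log(1/\tau))^{1/(48j)}$. ∎

## Appendix E: Proof of Theorem 3

*Step 1: compact sets of models.* Let $\mathcal K_j$ consist of the pairs $P=(F,\nu)$ such that

- $F$ is a law for $X\in[0,1]^{\mathbb Z}$ and $\nu$ is a law for $N\in\mathbb R^{\mathbb Z}$;
- under $\nu$, each coordinate has law in $\mathcal B_j$, and each finite linear combination of coordinates has law in $\mathcal B$.

Under $P$, the processes $X$ and $N$ are independent and $Y=X+N$. Stationarity is not required. By (3) and Lemma 3(a), $\mathcal K_j$ is tight and closed, hence weakly compact.

The law of $Y$ determines $P$ within $\mathcal K_j$. Indeed, suppose two pairs give the same law of $Y$. Lemma 3(b), applied to each coordinate, shows that they give the same means $EX_i$. Apply the lemma next to an arbitrary finite linear combination. Its shift $\theta$ is zero because these means agree. By the Cramér–Wold theorem, the two pairs coincide.

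*Step 2: the denoiser.* Enumerate Lipschitz rules $g_1,g_2,\dots$ so that, for each $k$, every rule of radius $k$ is an almost everywhere limit of listed rules of radius $k$. Enumerate as $u_1,u_2,\dots$ the sines and cosines of the finite linear forms in $y$ with rational coefficients. The functions $P\mapsto\mathcal R_P(g_l)$ and $P\mapsto E_Pu_s(Y)$ are continuous.

By compactness and Step 1, there is $s_j\ge j$ such that for $P,P'\in\mathcal K_j$,
$$
\max_{s\le s_j}|E_Pu_s-E_{P'}u_s|\le\frac3{s_j}\quad\Longrightarrow\quad\max_{l\le j}|\mathcal R_P(g_l)-\mathcal R_{P'}(g_l)|\le\frac1j. \tag{8}
$$
Call the functions $u_s$ with $s\le s_j$ and $\Lambda(x_0,g_l(y))$ with $l\le j$ the *tests of level $j$*. Let $j_n$ be the largest $j$ such that $s_j\le\log n$ and all these tests have radius, and $\ell^1$-Lipschitz constant in $y$, at most $\log n$. Then $j_n\to\infty$.

All empirical averages below run over $I_n=\{i:\lfloor\log n\rfloor<i\le n-\lfloor\log n\rfloor\}$. From a fixed dense sequence in $\mathcal K_{j_n}$, take the first $\hat P$ for which $E_{\hat P}u_s$ is within $2/s_{j_n}$ of the empirical average of $u_s$, for every $s\le s_{j_n}$. On $I_n$, use the rule $g_l$, $l\le j_n$, that minimizes $\mathcal R_{\hat P}$. Output $0$ elsewhere, and also if $j_n$ or $\hat P$ does not exist.

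*Step 3: the true noise.* By subadditivity for $\beta\le1$ and the von Bahr–Esseen inequality [19] for $\beta>1$,
$$
E\Big|\sum_{l\in A}b_l\xi_{-l}\Big|^\beta\le2E|\xi_0|^\beta\sum_{l\in A}|b_l|^\beta. \tag{9}
$$
So the series defining $N_i$ converges in $L^\beta$, and $N_i$ satisfies (3) for large $j$. By Lemma 3(a), every finite linear combination of the $N_i$ has law in $\mathcal B$.

Extend $x^n$ by zeros to a two-sided sequence. Let $P_n$ consist of the empirical law of its shifts by $i\in I_n$, together with the true noise law. Then $P_n\in\mathcal K_{j_n}$ for large $n$.

Each noise window $N_{-k}^k$ has a density. To see this, note that the vectors $(b_{i-l})_{|i|\le k}$, $l\in\mathbb Z$, span $\mathbb R^{2k+1}$. Otherwise the Fourier transform of $b\in\ell^2$, multiplied by a nonzero trigonometric polynomial, would vanish, giving $b=0$. The window is therefore an invertible linear image of $2k+1$ innovations plus an independent vector.

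*Step 4: concentration.* We claim that almost surely, for all large $n$, the empirical average of each test of level $j_n$ is within $1/\log n$ of its $P_n$-expectation.

For $4^r\le n<4^{r+1}$, let $N^{(r)}$ be the noise obtained by truncating the filter to $|l|\le2^r$. Put
$$Z_r=4^{-r}\sum_{i=1}^{4^{r+1}}\min\big(1,|N_i-N_i^{(r)}|\big).$$
By (9) and N2, $EZ_r=O(2^{-\gamma r/2})$. By Markov's inequality and Borel–Cantelli, $Z_r=O(2^{-\gamma r/4})$ a.s. Truncation changes each average by $O(Z_r\log^2n)$ and its expectation by $O(EZ_r\log^2n)$. Both changes are $o(1/\log n)$.

After truncation, the summands split into $O(\sqrt n)$ residue classes, each consisting of at least $c\sqrt n$ independent terms. There are at most $2\log n$ tests. By Hoeffding's inequality, the probability that any of their deviations exceeds $1/(2\log n)$ is at most
$$C\sqrt n\,(\log n)\exp(-c\sqrt n/\log^2n).$$
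This is summable, which proves the claim.

*Step 5: comparison with the genie.* By Step 4, the expectations under $P_n$ eventually fit the empirical averages within $1/s_{j_n}$. So $\hat P$ exists, and (8) applies to $P_n$ and $\hat P$. Using Step 4 again for the loss tests,
$$
L_n\le\min_{l\le j_n}\mathcal R_{P_n}(g_l)+2/j_n+o(1)\quad\text{a.s.} \tag{10}
$$

Fix $k$ and the true noise law. Translation of the density of $N_{-k}^k$ is continuous in $L^1$. Hence the risks of all radius-$k$ rules are equicontinuous functions of the law of the input window, and their infimum is continuous on the compact space of such laws.

By dominated convergence, the minimum risk over the radius-$k$ rules among $g_1,\dots,g_j$ decreases pointwise to that infimum as $j\to\infty$. By Dini's theorem, the convergence is uniform. The minimum in (10) is therefore at most $D_k(x^n)+o(1)$. ∎

## Appendix F: Proof of Theorem 5

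Take every $\mathcal W_j$ to be the Gaussian family. Its densities are Lipschitz in $(x,v)$ in the $L^1$ norm, so it is regular. It satisfies C3 by Lemma 3. Below, $Z$ is a standard normal variable independent of everything else.

### A. Upper bounds

Let $X\sim F$ and $X'\sim F'$ take values in $[0,1]$. Suppose their output densities $p,p'$, for noise variances $v\le v+\delta$ in $[v_0,v_1]$, satisfy $\|p-p'\|_1\le\tau=n^{-c}$. We first show that
$$
\delta\le C\varepsilon_n,\qquad\kappa(F,F')\le C\sqrt{\varepsilon_n}. \tag{11}
$$

For even $r$, the Hermite polynomial $H(y)=E(y+\mathrm i\sqrt vZ)^r$ satisfies $EH(x+\sqrt vZ)=x^r$. By Jensen's inequality, $\int H^2(p+p')\le(Cr)^r$. Cauchy–Schwarz then gives
$$E(X'+\sqrt\delta Z)^r\le EX^r+\sqrt\tau\,(Cr)^{r/2}.$$
The left side is at least $\delta^{r/2}EZ^r\ge(\delta r/(2e))^{r/2}$. Choose an even $r\asymp1/\varepsilon_n$, with a constant small enough that the right side is at most $2$. This proves the first bound in (11).

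For the second, let $F''=F'*\mathcal N(0,\delta)$ and $T=\sqrt{\log(1/\tau)/v_1}$. Then $|\hat F-\hat F''|\le\sqrt\tau$ on $[-T,T]$. Smooth both laws with the density proportional to $(\sin(Ty/4)/y)^4$. Its Fourier transform is supported on $[-T,T]$, and its first absolute moment is $O(1/T)$.

The smoothed densities differ by at most $T\sqrt\tau$ uniformly. Their first absolute moments are bounded, so their $L^1$ distance is $O((T\sqrt\tau)^{1/2})$. As in Step 4 of Appendix D,
$$\kappa(F,F')\le\sqrt\delta+C/T+C(T\sqrt\tau)^{1/2},$$
which proves (11).

Lemma 2(a) with $\alpha=1$ now gives $\omega_J(n^{-c})=O(\sqrt{\varepsilon_n})$. By (2), the regret is $O(\sqrt{\varepsilon_n})$ for every loss satisfying L1–L2.

For squared loss, work on the event of Lemma 1. Let $p,v,g$ be the window density, noise variance and posterior mean of $X_0$ under $M_0$, and let $\hat p,\hat v,\hat g$ be those under $\hat M$. Put $w=p-\hat p$, so that $\|w\|_1\le\tau=n^{-c}$. Applying (11) to the central marginals gives $|v-\hat v|\le C\varepsilon_n$.

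Let $\partial$ denote differentiation in $y_0$. We have $\|\partial^2w\|_1\le C$, independently of $k$. Taylor's formula with step $\sqrt\tau$ then gives $\|\partial w\|_1\le C\sqrt\tau$. Tweedie's identity $(g-y_0)p=v\,\partial p$, together with its counterpart for $\hat M$, yields
$$
(g-\hat g)\,p=\Big(\frac v{\hat v}-1\Big)(\hat g-y_0)\,p+v\,\partial w-\frac v{\hat v}(\hat g-y_0)\,w .
$$
Multiply by $g-\hat g$, which is bounded by $1$ in absolute value, and integrate. By Cauchy–Schwarz, the excess risk $A=\int(g-\hat g)^2p$ satisfies
$$A\le C\varepsilon_n\sqrt A+C\sqrt\tau.$$
So $A=O(\varepsilon_n^2)$. Since $A=\mathcal R_{M_0}(\hat g)-D_k(x^n)$, Lemma 1 completes the upper bound.

### B. Lower bounds

Put $m=\lceil3/\varepsilon_n\rceil$ and $\delta=1/(64m)$, so that $\delta\asymp\varepsilon_n$. The $m$-point Gauss–Hermite law matches the first $2m-1$ moments of $Z$ and is supported in $[-2\sqrt m,2\sqrt m]$. Let $U/\sqrt\delta$ have this law. Then $|U|\le1/4$, and $U/\sqrt\delta$ converges in distribution to $Z$.

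Expansion in the Hermite polynomials of $\mathcal N(0,v_0)$, followed by Cauchy–Schwarz, bounds the squared $L^1$ distance between the densities of $U+\sqrt{v_0}Z$ and $\sqrt{v_0+\delta}\,Z$ by
$$
\sum_{r\ge2m}\frac{(EU^r-\delta^{r/2}EZ^r)^2}{v_0^r\,r!}\le2\sum_{r\ge2m}\Big(\frac1{v_0^r\,r!}+\frac{\delta^r}{v_0^r}\Big)\le(C/m)^{2m}\le n^{-4}
$$
for large $n$.

Let $V\in[1/4,3/4]$ be independent of $U$. Consider two i.i.d. models: input $V$ with noise variance $v_0+\delta$, and input $V+U$ with noise variance $v_0$. Their single-letter output densities satisfy $\|p-p'\|_1\le n^{-2}$. Let $e(y,\hat x)$ and $e'(y,\hat x)$ be the posterior excess losses of the action $\hat x$ in the two models.

In each model, $ED_k(X^n)$ is at most the single-letter Bayes risk. Both densities of $Y^n$ dominate $\min(p,p')^{\otimes n}$. Adding the two excess risks therefore gives
$$
2\,\mathrm{Reg}_n\ge(1-n^{-2})^{n-1}\int\min_{\hat x}\big[e(y,\hat x)+e'(y,\hat x)\big]\min(p,p')(y)\,dy. \tag{12}
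$$
In the integral, $\min(p,p')$ may be replaced by $p$ or by $p'$ at a cost of $O(n^{-2})$.

*Squared loss.* Take $V=1/2$. The minimum in (12) equals $\frac12(E[U\mid Y=y])^2$, computed in the second model. Since
$$E\big(E[U\mid Y]\big)^2\ge\frac{\operatorname{Cov}(U,Y)^2}{\operatorname{Var}Y}=\frac{\delta^2}{v_0+\delta},$$
we obtain $\mathrm{Reg}_n\ge c\,\varepsilon_n^2$.

*Absolute loss.* Take $V$ uniform on $\{1/4,3/4\}$, and restrict the integral in (12) to $y\in[1,2]$. In the first model, the posterior probability of $3/4$ converges uniformly on this interval to a continuous function $\pi(y)\in(1/2,1)$. Hence $e(y,\hat x)\ge c|\hat x-3/4|$ for large $n$.

In the second model $E|U|\to0$ and the likelihood is Lipschitz in the input. So for fixed $s>0$, uniformly in $y\in[1,2]$,
$$\Pr\big(X\le3/4-s\sqrt\delta\mid Y=y\big)\to1-\pi(y)+\pi(y)\Pr(Z\le-s).$$
For small $s$, this limit exceeds $1/2$ by a constant. The posterior absolute loss then has slope at least $c$ to the right of $3/4-s\sqrt\delta$, so
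$$e'(y,\hat x)\ge c\,(\hat x-3/4+s\sqrt\delta)_+.$$
Thus $e+e'\ge cs\sqrt\delta$ for every $\hat x$, and (12) gives $\mathrm{Reg}_n\ge c\sqrt{\varepsilon_n}$. ∎

## References

[1] K. Sivaramakrishnan and T. Weissman, "Universal denoising of discrete-time continuous-amplitude signals," arXiv:0807.3396, 2008.

[2] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. J. Weinberger, "Universal discrete denoising: Known channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[3] A. Dembo and T. Weissman, "Universal denoising for the finite-input general-output channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[4] R. Zhang and T. Weissman, "Discrete denoising for channels with memory," *Commun. Inf. Syst.*, vol. 5, 2005.

[5] W. Jiang and C.-H. Zhang, "General maximum likelihood empirical Bayes estimation of normal means," *Ann. Statist.*, vol. 37, 2009.

[6] J. Chen and Y. Wu, "Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation," arXiv:2605.02070, 2026.

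[7] G. Gemelos, S. Sigurjónsson and T. Weissman, "Universal minimax discrete denoising under channel uncertainty," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[8] M. Frey, J. H. Manton and J. Zhu, "Universal denoising without channel knowledge," arXiv:2607.28948, 2026.

[9] C. Matias, "Semiparametric deconvolution with unknown noise variance," *ESAIM Probab. Stat.*, vol. 6, 2002.

[10] S. Kotekal, "Variance estimation in compound decision theory under boundedness," *Advances in Neural Information Processing Systems*, vol. 37, 2024.

[11] A. Meister, "Deconvolving compactly supported densities," *Math. Methods Statist.*, vol. 16, 2007.

[12] A. Delaigle and P. Hall, "Methodology for non-parametric deconvolution when the error distribution is unknown," *J. R. Stat. Soc. B*, vol. 78, 2016.

[13] É. Gassiat, S. Le Corff and L. Lehéricy, "Deconvolution with unknown noise distribution is possible for multivariate signals," *Ann. Statist.*, vol. 50, 2022.

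[14] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, vol. 13, 1985.

[15] M. Kwaśnicki, "Fluctuation theory for Lévy processes with completely monotone jumps," *Electron. J. Probab.*, vol. 24, 2019.

[16] M. Kwaśnicki and T. Simon, "Characterisation of the class of bell-shaped functions," arXiv:1910.07752, 2019.

[17] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.

[18] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[19] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, 1965.
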